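# DYNAMIC PROGRAMMING FOR PERTURBED MARKOV CHAINS AND GAMES: THE HIERARCHY OF TIME SCALES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a controlled Markov chain, or a zero-sum stochastic game, with finitely many states and actions. Its transition matrix m(ε), cost c(ε) and discount rate λ(ε) are polynomials in ε, with c = O(λ); the case c = λ = 0 is allowed. We study the finite horizon equation

$$(1+\lambda(\varepsilon))\,w_{t+1}=\min_u\,[m^u(\varepsilon)w_t+c^u(\varepsilon)],\qquad w_0=g,$$

where, for a game, the minimum is replaced by the value. No ergodicity or aperiodicity is assumed. We prove that $w_t$ is a finite sum of layers, one per time scale, each given by a nonlinear semigroup independent of ε. The error is $O(\varepsilon^\gamma)$ for some γ > 0, uniformly over all horizons t and bounded g. In the control case, each slow semigroup solves an optimal switching problem between aggregated chains. For perturbations of high degree, the number of time scales can be exponential in the number of states.

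## PLAN

1) Introduction
2) Notations and statement of the problem
3) Nonexpansive maps in the sup norm
4) Perturbed dynamic programming
5) Review of aggregated chains
6) The aggregated control problems
7) The number of time scales

## 1. - INTRODUCTION

A Markov chain with rare transitions can be replaced, for all times at once, by finitely many reduced chains running on separate clocks. To use this in control, one needs the same statement for the dynamic programming equation: a finite list of reduced problems, free of ε, which gives the optimal cost for every horizon. The difficulty is that the recurrent classes, and the clocks themselves, depend on the policy.

The uncontrolled hierarchy is due to Delebecque [11] and Coderch-Willsky-Sastry-Castanon [9]. Stationary control problems were treated by Delebecque-Quadrat [12], Phillips-Kokotovic [16], Bielecki-Filar [5] and Abbad-Filar [1]. Quadrat [17], our starting point, expands the optimal discounted cost for a discount rate of any order $\varepsilon^\ell$. The finite horizon results known to us restrict the fast dynamics. Yin-Zhang [19] prescribe its class structure, and Alvarez-Bardi-Marchi [3], for diffusions, assume ergodicity and stabilization. For games, Sorin-Vigeral [18] treat vanishing stage duration, where all transitions are slowed down together.

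Without control, discounted and finite horizon costs are linked by a Laplace transform. With control, this link is lost. Suppose that state 1 jumps to state 2 with probability ε. In state 2 one may wait or move to state 3, and state 3 leads to an absorbing state. Let g be −1 in state 3 and 0 elsewhere. The discounted cost with running cost λg tends to 0 with λ, on every time scale. Yet with terminal cost g and horizon τ/ε, the optimal cost from state 1 tends to $e^{-\tau}-1$. A decision taken at the last step changes the slow solution.

This paper gives three results.

- Theorem 1 constructs the hierarchy, with an error $O(\varepsilon^\gamma)$ uniform in time, for every semi-algebraic family of sup norm nonexpansive self-maps of a cube. This covers finite controlled chains and stochastic games with polynomial data and c = O(λ).
- Theorem 2 identifies the levels for finite controlled chains. One may aggregate each periodic policy first and optimize afterwards. This gives an explicit variational inequality, and nearly optimal policies whose number of switches does not depend on ε.
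- Theorem 3 gives a chain with 4d+7 states, two controls and a perturbation of degree $2^{d+1}$, whose optimal cost moves on at least $2^d-1$ time scales. An uncontrolled n-state generator has at most n−1.

We build on the following ideas:

- the use of semi-algebraic geometry for discounted values, from Bewley-Kohlberg [4] (see also Bolte-Gaubert-Vigeral [7]);
- the passage from resolvents to nonlinear semigroups, from Crandall-Liggett [10], Brezis-Pazy [8] and Kobayashi [13], and the envelope semigroup of Nisio [15];
- additive chains, used to study periodic orbits of sup norm nonexpansive maps (see Lemmens-Nussbaum [14]);
- the minimum-and-sum recursion of Allamigeon-Benchimol-Gaubert-Joswig [2], adapted to controlled chains in [20].

Resolvent convergence by itself handles one time scale, bounded rescaled times, and data in the closure of the limit domain. The main work here is to show that there are finitely many scales and that each delivers its solution into the domain of the next.

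## 2. - NOTATIONS AND STATEMENT OF THE PROBLEM

**2.1.** There are n states. We write ‖·‖ for the sup norm and $Q=[-1,1]^n$. Minima and inequalities between vectors are taken by coordinates. The parameter ε ranges over a small interval $(0,\varepsilon_0]$.

A perturbed controlled chain has a finite control set, stochastic matrices $m^u(\varepsilon)$, cost vectors $c^u(\varepsilon)$ and a rate $\lambda(\varepsilon)\ge0$, all polynomial in ε. We suppose c = O(λ). After a change of unit, $\|c^u\|\le\lambda$ and the terminal cost g lies in Q. The optimal cost for the horizon t is $T_\varepsilon^tg$, where

$$T_\varepsilon w=(1+\lambda(\varepsilon))^{-1}\min_u\,[m^u(\varepsilon)w+c^u(\varepsilon)].\tag{2.1}$$

For a finite zero-sum game, the minimum becomes the value of a matrix game in each state.

**2.2.** Both cases satisfy the following hypothesis, which is the only one used in part 4.

> **(H)** Each $T_\varepsilon:Q\to Q$ is nonexpansive for the sup norm, and $(\varepsilon,w)\mapsto T_\varepsilon w$ is semi-algebraic.

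A quantity is *negligible* if it is $O(\varepsilon^\gamma)$ for some γ > 0, uniformly in the other variables over the stated range. We write y ≈ z when y − z is negligible. Maps are compared in the uniform norm on Q. The letter C denotes constants.

We use these standard facts [6].

- **(S1)** First order definitions preserve semi-algebraicity.
- **(S2)** Near $0^+$, a semi-algebraic function of one variable is zero or equivalent to $b\varepsilon^a$, with b ≠ 0 and a rational.
- **(S3)** The graph of a semi-algebraic function lies in the zero set of a nonzero polynomial.
- **(S4)** In a semi-algebraic family of functions of one variable, the number of intervals of monotonicity is bounded.

A semi-algebraic family of nonexpansive maps $F_\varepsilon:Q\to Q$ converges pointwise by (S2), and uniformly by equicontinuity. Applying (S2) to the error gives:

- **(S5)** Such a family has a semi-algebraic limit $F_0$, and $F_\varepsilon\approx F_0$.

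In particular $T_0$ is defined.

**2.3.** We look for an integer p, exponents $0=\alpha_0<\dots<\alpha_K$, and semigroups $S_k$ independent of ε, such that for all $q\ge0$ and $0\le r<p$,

$$T_\varepsilon^{pq+r}g\;\approx\;g_{K+1}+\sum_{k=0}^K\big[S_k(\varepsilon^{\alpha_k}q)\,g_k-g_{k+1}\big].\tag{2.2}$$

Here $g_0=T_0^rg$, and each level starts where the previous one ends: $g_{k+1}=\lim_{\tau\to\infty}S_k(\tau)g_k$. The integer p accounts for periodicity.

## 3. - NONEXPANSIVE MAPS IN THE SUP NORM

Let $U:Q\to Q$ be nonexpansive. For h > 0 and z ∈ Q, the resolvent $J_hz$ is the unique y ∈ Q such that

$$y=(1-\theta)Uy+\theta z,\qquad\theta=\frac1{1+h}.\tag{3.1}$$

This is the discounted equation with rate 1/h and running cost z/h. The map $J_h$ is nonexpansive, and $Uy-y=(y-z)/h$. For $0<h'\le h$ it follows that

$$J_hz=J_{h'}\Big(\tfrac{h'}hz+\big(1-\tfrac{h'}h\big)J_hz\Big),\qquad\|J_h-J_{h'}\|\le2\big(1-\tfrac{h'}h\big).\tag{3.2}$$

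The next lemma gives discrete forms of classical estimates [10], [13].

**Lemma 1.** *For h ≥ 1, z ∈ Q and integers q, N ≥ 0:*

*(a)* $\|U^qz-z\|\le(2+q/h)\,\|J_hz-z\|$;

*(b)* $\|J_hz-z\|\le4\max_{j\le\lceil h\rceil}\|U^jz-z\|$;

*(c)* $\|U^qz-J_h^Nz\|\le\big[(q-Nh)^2+Nh(1+h)\big]^{1/2}\,\|Uz-z\|$.

*Proof.* Put $y=J_hz$. Then $\|U^qz-z\|\le2\|y-z\|+q\|Uy-y\|$, which is (a).

Let η be the maximum in (b). For $j<\lceil h\rceil$, (3.1) gives
$$\|y-U^{j+1}z\|\le(1-\theta)\|y-U^jz\|+\theta\eta.$$
Since $(1-\theta)^{\lceil h\rceil}\le1/2$, we get $\|y-z\|-\eta\le\frac12\|y-z\|+\eta$. This is (b).

In (c), call the left side $a_{q,N}$, the bracket $\Delta_{q,N}$, and the last factor v. We have $a_{q,0}\le qv$. By (3.1), $\|J_hz-z\|\le hv$, so $a_{0,N}\le Nhv$. For q, N ≥ 1,
$$a_{q,N}\le(1-\theta)a_{q-1,N}+\theta a_{q,N-1},\qquad\Delta_{q,N}=(1-\theta)\Delta_{q-1,N}+\theta\Delta_{q,N-1}.$$
Induction and the concavity of the square root give (c). ∎

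Bounded orbits of sup norm nonexpansive maps are known to converge to periodic orbits [14]. We need an estimate which is uniform in the map.

**Lemma 2.** *There are an integer p ≥ 2 and constants C, κ > 0, depending only on n, such that for every nonexpansive $F:Q\to Q$, every z ∈ Q and every integer t ≥ 1,*
$$\|F^{t+p}z-F^tz\|\le Ct^{-\kappa}.$$

*Proof.* Put $\nu=2n$, $B=\nu^\nu$, $p=B!$, $z_i=F^iz$, and
$$a=\min_{1\le l\le B}\|z_{t+l}-z_t\|.$$
For each l, the sequence $\|z_{i+l}-z_i\|$ is nonincreasing in i. Hence $\|z_{t+p}-z_t\|\le pa$, and it suffices to bound a. We may suppose t ≥ B. Let j be the largest integer with $8^jB\le t$, and let $L=2^jB$.

*A nearly stationary window.* The sum $\sum_{l=1}^L\|z_{i+l}-z_i\|$ is nonincreasing in i and lies in [0, 2L]. So it drops by at most $\eta=4L^2/t$ on some interval $[i_0,i_0+L]\subset[0,t]$. Put $y_i=z_{i_0+i}$ and $d(l)=\|y_l-y_0\|$. Then

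$$d(l)-\eta\le\|y_{i+l}-y_i\|\le d(l).\tag{3.3}$$

The lower bound holds for $0\le i,l\le L$, and the upper bound for all i, l ≥ 0. The function d is subadditive, and $d(l)\ge a$ for $1\le l\le B$.

A *word* is a list $l_1,\dots,l_N$ of integers in [1, B]. Its sum is $S=\sum l_i$, its weight is $W=\sum d(l_i)$, and its defect is $e=W-d(S)$. Every word satisfies

$$Na\le2+e.\tag{3.4}$$

*A first word.* Colour each pair i < i′ in {0, …, B} by one of the ν signed coordinates φ such that $\varphi(y_{i'}-y_i)=\|y_{i'}-y_i\|$. Label each vertex by the lengths of the longest increasing paths of each colour ending there. These $\nu^\nu+1$ labels are distinct, so some increasing path of one colour has ν edges. Distances add along this path. By (3.3), its steps form a word with N = ν, S ≤ B and e ≤ νη.

*Extending a word.* Take a word with N ≥ ν and S ≤ L. Cut it into ν consecutive blocks of at least N/(2ν) letters each. The cuts, including both ends, give ν+1 partial sums in [0, S]. For two of them, b < b′, the same signed coordinate φ attains the norms of $y_{b+S}-y_b$ and $y_{b'+S}-y_{b'}$. With σ = b′ − b, (3.3) gives
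$$2d(S)-2\eta\le\varphi(y_{b'+S}-y_b)+\varphi(y_{b+S}-y_{b'})\le d(S+\sigma)+d(S-\sigma).$$
Let W′ be the weight of the letters between b and b′. Subadditivity gives $d(S-\sigma)\le W-W'$, and therefore
$$d(S+\sigma)\ge W+W'-2e-2\eta.$$
Append a second copy of these letters. The new word has at least $(1+\frac1{2\nu})N$ letters, sum at most 2S, and defect at most 2e + 2η.

We can extend j times. The final defect is at most $2^j(\nu+2)\eta\le4(\nu+2)B$. By (3.4), $a\le C(1+\frac1{2\nu})^{-j}$. This proves the lemma with $\kappa=\log(1+\frac1{2\nu})/\log8$. ∎

From now on, p is this integer. Let $U=T^p$ with $T:Q\to Q$ nonexpansive. For $1\le j\le q$, apply Lemma 2 to $F=T^j$ with $t=\lfloor pq/j\rfloor$. We obtain
$$\|U^{q+j}z-U^qz\|\le C(j/q)^\kappa,$$
and this bound is trivial for j > q. Lemma 1(b) then gives

$$\|J_hU^qz-U^qz\|\le C(h/q)^\kappa\qquad(h\ge1,\ q\ge1,\ z\in Q).\tag{3.5}$$

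The constants depend only on n.

## 4. - PERTURBED DYNAMIC PROGRAMMING

Assume (H). Put $U_\varepsilon=T_\varepsilon^p$, and let $J_h^\varepsilon$ be its resolvent.

### 4.1. Between the time scales

**Lemma 3.** *There are rationals $0=\alpha_0<\alpha_1<\dots<\alpha_K$ and semi-algebraic nonexpansive retractions $\Pi_1,\dots,\Pi_{K+1}$ of Q with the following property. Put $\alpha_{K+1}=\infty$. Whenever $\alpha_{k-1}<a<b<\alpha_k$,*
$$J_h^\varepsilon\approx\Pi_k\quad\text{for }\varepsilon^{-a}\le h\le\varepsilon^{-b}.$$
*For k = K+1 this holds for all $h\ge\varepsilon^{-a}$.*

*Proof.* Define
$$f(\varepsilon,h)=\max\{\|J_{h'}^\varepsilon z-J_h^\varepsilon z\|:z\in Q,\ h\le h'\le2h\}.$$
This function is semi-algebraic, bounded by 2, and continuous in h by (3.2).

By (S3), a nonzero polynomial vanishes at all points (ε, h, f). Where f > 0, its two largest terms are comparable. So $f^l\varepsilon^{-i}h^{-j}$ lies between two fixed positive constants, for some nonzero integer triple (i, j, l) from a fixed finite list. Let $\alpha_1,\dots,\alpha_K$ be the positive ratios i/j in this list.

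Fix $[a,b]\subset(\alpha_{k-1},\alpha_k)$. By enlarging it, we may take a and b rational. Let $h=\varepsilon^{-\alpha}$ with α ∈ [a, b], and suppose f > 0.

- If (i, j) = (0, 0), then l ≠ 0, so $f\ge c_0$ for a constant $c_0>0$.
- Otherwise $|i-j\alpha|$ is bounded away from zero. For small ε this forces l ≠ 0. Since f ≤ 2, it also forces f to be negligible.

By continuity, for each small ε one of the two bounds holds on the whole range of h.

The bound $f\ge c_0$ is impossible for small ε. Indeed, take a finite $c_0/4$-net of Q. By (S4), the total variations of $h\mapsto J_h^\varepsilon z$, summed over the net, are bounded independently of ε. Each interval [h, 2h] in the range would contribute at least $c_0/2$ to this sum, and the number of nonoverlapping such intervals tends to infinity.

Thus f is negligible on the range. Summing over O(log 1/ε) intervals gives $J_h^\varepsilon\approx J^\varepsilon_{\varepsilon^{-a}}$. By (S5), the latter map is negligibly far from its limit $\Pi_k$. Any two intervals [a, b] lie in a third, so $\Pi_k$ does not depend on the interval. Taking $h'=\varepsilon^{-a}$ and $h=\varepsilon^{-b}$ in (3.2) gives $\Pi_k=\Pi_k^2$.

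Finally, for fixed ε, (S5) in the variable 1/h shows that $J_h^\varepsilon$ has a uniform limit $J^\varepsilon_\infty$. The least threshold beyond which $\|J_h^\varepsilon-J_\infty^\varepsilon\|\le\varepsilon$ is a finite semi-algebraic function of ε. By (S2) it is less than some $\varepsilon^{-b}$. This proves the last assertion. ∎

The lemma remains true if finitely many positive rationals are added to the list of exponents.

Let $D_k=\Pi_k(Q)$. This set is nonempty, compact and semi-algebraic. For a fixed $b<\alpha_k$, Lemmas 1(a) and 3 give

$$U_\varepsilon^qz\approx z\qquad(z\in D_k,\ q\le\varepsilon^{-b}).\tag{4.1}$$

For k = K+1 this holds for all q, since we may take h ≥ q.

For a fixed $a>\alpha_{k-1}$, use (3.5) with $h=\varepsilon^{-a'}$, where $\alpha_{k-1}<a'<\min(a,\alpha_k)$. This gives

$$\operatorname{dist}(U_\varepsilon^qz,D_k)\approx0\qquad(z\in Q,\ q\ge\varepsilon^{-a}).\tag{4.2}$$

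Comparing (4.1) for $D_{k+1}$ with (4.2) for $D_k$ shows that $D_{k+1}\subset D_k$.

### 4.2. On one time scale

Fix $\alpha=\alpha_k$ with $1\le k\le K$. For μ > 0 put

$$R_\mu^\varepsilon=J^\varepsilon_{\mu\varepsilon^{-\alpha}},\qquad R_\mu=\lim_{\varepsilon\to0}R_\mu^\varepsilon.\tag{4.3}$$

The limit exists by (S5), and $R_\mu z$ is semi-algebraic in (μ, z). It is the leading term of a discounted cost of the kind expanded in [17].

**Lemma 4.** *We have $R_\mu\to\Pi_k$ uniformly as μ → 0. The formula*

$$S_k(\tau)z=\lim_{\mu\to0}R_\mu^{\lfloor\tau/\mu\rfloor}z\tag{4.4}$$

*defines a continuous semigroup of nonexpansive self-maps of $D_k$. For some ρ > 0,*

$$U_\varepsilon^qz\approx S_k(\varepsilon^{\alpha_k}q)z\qquad(z\in D_k,\ q\le\varepsilon^{-\alpha_k-\rho}).\tag{4.5}$$

*Proof.* For each δ > 0, the inequalities

$$\|R_\mu^\varepsilon-R_\mu\|\le\delta^7\qquad(\mu=\delta\text{ and }\mu=\delta^5)\tag{4.6}$$

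hold for all ε below a positive threshold, which can be taken semi-algebraic in δ. By (S2) there is an integer M such that they hold whenever δ is small and $\varepsilon\le\delta^M$. Increase M so that $M\alpha\ge5$ and $\alpha-1/M>\alpha_{k-1}$.

When $\varepsilon=\delta^M$, Lemma 3 gives $R_\delta^\varepsilon\approx\Pi_k$. Hence, for some ω ∈ (0, 1],

$$\|R_\delta-\Pi_k\|\le C\delta^\omega.\tag{4.7}$$

Now let $\varepsilon\le\delta^M$, $z\in D_k$ and $y=R_\delta^\varepsilon z$. Then
$$\|y-z\|\le C\delta^\omega,\qquad\|U_\varepsilon y-y\|\le2\varepsilon^\alpha/\delta.$$
For $0\le\tau\le1/\delta$, put
$$q=\lfloor\tau\varepsilon^{-\alpha}\rfloor,\qquad h=\delta^5\varepsilon^{-\alpha}\ge1,\qquad N=\lfloor\tau\delta^{-5}\rfloor\le\delta^{-6}.$$
Since $|q-Nh|\le h$, the bracket in Lemma 1(c) is at most $3\delta^{-6}h^2$. Therefore $\|U_\varepsilon^qy-(J_h^\varepsilon)^Ny\|\le4\delta$.

Replacing y by z costs at most 2‖y − z‖. By (4.6), replacing the N resolvents by their limit costs at most $N\delta^7\le\delta$. Thus

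$$\big\|U_\varepsilon^{\lfloor\tau\varepsilon^{-\alpha}\rfloor}z-R_{\delta^5}^{\lfloor\tau\delta^{-5}\rfloor}z\big\|\le C\delta^\omega\qquad(\varepsilon\le\delta^M,\ \tau\le1/\delta).\tag{4.8}$$

The second term does not depend on ε. So the first is Cauchy as ε → 0, and its limit $S_k(\tau)z$ satisfies the same bound. This proves (4.4). Taking $\delta=\varepsilon^{1/M}$ proves (4.5) with ρ = 1/M.

The limit is nonexpansive in z, and lies in $D_k$ by (4.2). The semigroup law passes to the limit, because by (4.1) a rounding error of one step has no effect. Lastly, Lemma 1(a) gives
$$\|S_k(\tau+\sigma)z-S_k(\tau)z\|\le\|S_k(\sigma)z-z\|\le3\|R_\sigma z-z\|,$$
which tends to 0 with σ by (4.7). ∎

### 4.3. Matching the time scales

Put $D_0=Q$ and $S_0(q)=U_0^q$, with q an integer. Since $\|U_\varepsilon^q-U_0^q\|\le q\|U_\varepsilon-U_0\|$, (4.5) also holds for k = 0. Choose one ρ for all k, so small that $\alpha_k+\rho<\alpha_{k+1}$. Put
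$$q_k=\lfloor\varepsilon^{-\alpha_k-\rho}\rfloor,\qquad\tau_k=\varepsilon^{\alpha_k}q_k.$$

By (4.1), $S_k$ fixes every point of $D_{k+1}$. For $z\in D_k$, (4.2) and (4.5) show that $S_k(\tau_k)z$ is negligibly far from a point of $D_{k+1}$. By nonexpansiveness, the trajectory stays that close to this point at all later times. As ε is arbitrary, the trajectory converges to a point $P_kz\in D_{k+1}$, and

$$S_k(\tau)z\approx P_kz\qquad(z\in D_k,\ \tau\ge\tau_k).\tag{4.9}$$

In particular, $D_{k+1}$ is exactly the set of rest points of $S_k$.

Take $g_0\in Q$ and define $g_{k+1}=P_kg_k$. We claim that, uniformly over all q ≥ 0,

$$U_\varepsilon^qg_k-U_\varepsilon^qg_{k+1}\approx S_k(\varepsilon^{\alpha_k}q)g_k-g_{k+1}.\tag{4.10}$$

For $q\le q_k$, this follows from (4.5) and (4.1). For $q\ge q_k$, the right side is negligible by (4.9). So is the left side, because it is negligible at $q_k$ and its norm is nonincreasing in q.

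Sum (4.10) over k = 0, …, K. The left sides telescope, and $U_\varepsilon^qg_{K+1}\approx g_{K+1}$ for all q. Since $T_\varepsilon^{pq+r}g\approx U_\varepsilon^qT_0^rg$, we obtain (2.2).

If $D_k=D_{k+1}$ for some k ≥ 1, the corresponding term vanishes. We delete these indices and renumber. For real α > 0 and τ > 0, (2.2) shows that $U_\varepsilon^{\lfloor\tau\varepsilon^{-\alpha}\rfloor}g$ tends to $g_k$ when $\alpha_{k-1}<\alpha<\alpha_k$, and to $S_k(\tau)g_k$ when $\alpha=\alpha_k$. The latter is not constant in τ when $g\in D_k\setminus D_{k+1}$.

This establishes the main result.

**Theorem 1.** *Assume (H), and let p = p(n) be the integer of Lemma 2. There are rationals $0=\alpha_0<\alpha_1<\dots<\alpha_K$, nonempty compact semi-algebraic sets*
$$Q=D_0\supset D_1\supsetneq\dots\supsetneq D_{K+1},$$
*and nonexpansive semigroups $S_k$ on $D_k$, all independent of ε, with the following properties.*

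*(i) $S_0(q)=T_0^{pq}$. For k ≥ 1, $S_k$ is continuous in time and is given by (4.3) and (4.4).*

*(ii) The rest points of $S_k$ form $D_{k+1}$, and every trajectory $S_k(\tau)z$ converges to a point $P_kz\in D_{k+1}$.*

*(iii) There are C, γ > 0 such that, for all small ε, all g ∈ Q, and all integers q ≥ 0 and 0 ≤ r < p,*
$$\Big\|T_\varepsilon^{pq+r}g-g_{K+1}-\sum_{k=0}^K\big[S_k(\varepsilon^{\alpha_k}q)g_k-g_{k+1}\big]\Big\|\le C\varepsilon^\gamma,$$
*where $g_0=T_0^rg$ and $g_{k+1}=P_kg_k$.*

*(iv) The numbers $\alpha_1,\dots,\alpha_K$ are exactly the α > 0 for which $\lim_{\varepsilon\to0}T_\varepsilon^{p\lfloor\tau\varepsilon^{-\alpha}\rfloor}g$ depends on τ > 0 for some g.*

We call $\alpha_1,\dots,\alpha_K$ the *time scales* of the problem.

**Remarks.**

1) If $T_0^tg$ converges, then $g_1,\dots,g_{K+1}$ do not depend on r. We have not tried to optimize p, and the proof gives no explicit γ.

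2) Undiscounted running costs are covered on horizons $O(\varepsilon^{-\ell})$. Take λ = 0 and g = 0, multiply c by a small constant times $\varepsilon^\ell$, and truncate the coordinates of (2.1) to [−1, 1]. Then (H) holds, and the truncation is inactive on these horizons.

3) The choice of norm matters. Rotations of the Euclidean disc through the angle arctan ε form a semi-algebraic nonexpansive family, and their slow semigroup does not satisfy (ii).

## 5. - REVIEW OF AGGREGATED CHAINS

We return to the control problem (2.1). Add two absorbing states with terminal costs +1 and −1. From state x under control u, enter them with probabilities $(\lambda\pm c_x^u)/(2+2\lambda)$, and divide the other probabilities by 1+λ. This preserves the costs. We may therefore suppose
$$T_\varepsilon w=\min_um^u(\varepsilon)w,$$
with stochastic matrices which are rational in ε and analytic at 0. In parts 5 and 6, the integers n and p and the hierarchy refer to this form of the problem.

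A *periodic policy* s is a list of p decision rules, used cyclically. There are finitely many. Let $m_s(\varepsilon)$ be the transition matrix of s over one period. By backward induction, $U_\varepsilon w=\min_sm_s(\varepsilon)w$, and one s attains the minimum in all coordinates.

We recall the linear theorem of [9]; see also [11]. Let A(ε) be a Markov generator, analytic at 0. There are finitely many matrices $A_0,A_1,\dots$, computed by Kato's reduction process, such that:

- $A_iA_j=0$ for i ≠ j;
- each $e^{tA_j}$ converges as t → ∞;
- their ranks add up to at most n−1;
- $\sup_{t\ge0}\|e^{tA(\varepsilon)}-\prod_je^{\varepsilon^jtA_j}\|\to0$ as ε → 0.

Fix a rational α > 0 and apply this to $m_s(\varepsilon)-I$. For τ > 0,

$$\exp\big(\tau\varepsilon^{-\alpha}(m_s(\varepsilon)-I)\big)\to E_s(\tau):=\pi_se^{\tau G_s}.\tag{5.1}$$

Here $\pi_s$ is a stochastic projector, describing the faster motions, and $G_s=\pi_sG_s=G_s\pi_s$ is the aggregated generator. If α is not an integer, then $G_s=0$.

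We put $E_s(0)=\pi_s$. The matrices $E_s(\tau)$ are stochastic, and Lipschitz in τ with constant $\Lambda=\max_s\|G_s\|$. Let Rec(s) be the set of recurrent states of $\pi_s$, that is, the indices of its nonzero columns.

## 6. - THE AGGREGATED CONTROL PROBLEMS

Keep α fixed, and add it to the list of Lemma 3 if necessary. Let $R_\mu$, S and D be the resolvent, semigroup and domain given by Lemma 4 at this exponent. The semigroup S is the identity unless α is a time scale.

**Theorem 2.** *For the finite controlled chain of part 5, the following hold.*

*(i) $D=\{z\in Q:z=\min_s\pi_sz\}$.*

*(ii) For z ∈ D and τ > 0,*

$$S(\tau)z=\inf E_{s_N}(\tau_N)\cdots E_{s_1}(\tau_1)z.\tag{6.1}$$

*The infimum is over finite lists of periodic policies and positive durations with sum τ. It is approached in all coordinates simultaneously. Every time scale is an integer.*

*(iii) For z ∈ D, y(τ) = S(τ)z is the greatest Lipschitz function such that y(0) ≤ z and, for every s,*

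$$y\le\pi_sy,\qquad\dot y_x\le(G_sy)_x\quad\text{for }x\in\mathrm{Rec}(s)\text{ and almost every }\tau.\tag{6.2}$$

*(iv) Fix g ∈ Q, δ > 0, τ > 0 and integers ℓ ≥ 1 and 0 ≤ r < p. Consider horizons pq(ε)+r with $q(\varepsilon)\sim\tau\varepsilon^{-\ell}$. For all small ε, there is a policy of the following form which is δ-optimal from every state. It runs through a finite list of periodic policies and ends with r decision rules, all independent of ε. The i-th policy is used for $q_i(\varepsilon)\sim\tau_i\varepsilon^{-\ell_i}$ periods, with constants $\tau_i>0$ and integers $0\le\ell_i\le\ell$.*

*Proof.* (i) By monotonicity, $J_h^\varepsilon z$ is at most the resolvent of $m_s(\varepsilon)$ at z. There is equality when s attains the minimum in $U_\varepsilon J_h^\varepsilon z$. The linear resolvent is $\int_0^\infty e^{-\xi}\exp(h\xi(m_s-I))\,d\xi$. By (5.1) and dominated convergence,

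$$R_\mu z=\min_s\int_0^\infty e^{-\xi}E_s(\mu\xi)z\,d\xi.\tag{6.3}$$

As there are finitely many policies, one s attains this minimum in all coordinates. Letting μ → 0 shows that the retraction onto D is $z\mapsto\min_s\pi_sz$.

(ii) Let y ∈ D. We have $U_\varepsilon^qy\le m_s(\varepsilon)^qy$ for all q. Average over a Poisson variable q with mean $\sigma\varepsilon^{-\alpha}$. By (4.5) and (5.1),

$$S(\sigma)y\le E_s(\sigma)y.\tag{6.4}$$

By induction, every product in (6.1) is at least S(τ)z.

Conversely, let $N=\lfloor\tau/\mu\rfloor$. Applying (6.3) N times gives deterministic policies $s_1,\dots,s_N$ such that
$$R_\mu^Nz=\mathbb E\big[E_{s_N}(\mu\xi_N)\cdots E_{s_1}(\mu\xi_1)z\big],$$
where the $\xi_i$ are independent exponential variables with mean 1.

Multiply all durations by a common factor so that their sum is τ. The product changes by at most $\Lambda|\mu\sum\xi_i-\tau|$, whose mean is at most $\Lambda(\mu+\sqrt{\tau\mu})$. By (4.4), the mean of the rescaled product tends to S(τ)z as μ → 0. Every realization is at least S(τ)z. So for some realization the sum of the coordinate gaps is as small as we wish. This proves (6.1).

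The same rescaling shows that S(·)z is Λ-Lipschitz. If α is not an integer, then Λ = 0, so S is the identity and α is not a time scale.

(iii) Let y(τ) = S(τ)z. By (i), $\pi_sy-y\ge0$. Since $\pi_s(\pi_sy-y)=0$, this vector vanishes on Rec(s). By (6.4),
$$y(\tau+\sigma)\le\pi_sy(\tau)+\sigma G_sy(\tau)+o(\sigma).$$
This gives (6.2).

Now let y be any Lipschitz solution of (6.2) with y(0) ≤ z. The function $\sigma\mapsto E_s(\bar\sigma-\sigma)y(\tau+\sigma)$ has derivative $E_s(\bar\sigma-\sigma)(\dot y-G_sy)$ almost everywhere. This is nonpositive, because $E_s=E_s\pi_s$ is nonnegative and has zero columns outside Rec(s). Hence
$$y(\tau+\bar\sigma)\le\pi_sy(\tau+\bar\sigma)\le E_s(\bar\sigma)y(\tau).$$
Iterating and using (6.1) gives y(τ) ≤ S(τ)z.

(iv) We first treat one level. Let z ∈ D, and suppose that a number of periods equivalent to $\sigma\varepsilon^{-\alpha}$ is prescribed, with σ > 0. Fix a small η > 0 and put $y=S(\sigma-\eta)z$. Choose a list in (6.1), of total duration σ − η, whose product is within η of y.

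Take independent Poisson variables $q_i$ with means $\tau_i\varepsilon^{-\alpha}$, and put
$$Z=m_{s_N}(\varepsilon)^{q_N}\cdots m_{s_1}(\varepsilon)^{q_1}z.$$
By (5.1), $\mathbb EZ$ is within η + o(1) of y. With probability tending to 1, every $q_i$ is within $\varepsilon^{-2\alpha/3}$ of its mean. On this event, $Z\ge U_\varepsilon^{\sum q_i}z=y+o(1)$. So some realization in this event satisfies $\|Z-y\|\le n\eta+o(1)$. We fix these durations.

The number of remaining periods is equivalent to $\eta\varepsilon^{-\alpha}$. For these we use a policy s attaining the minimum in $U_\varepsilon R_\eta^\varepsilon y$. By semi-algebraicity, one s does so for all small ε. Lemma 1(a), applied to $m_s(\varepsilon)$, shows that these periods move y by at most
$$3\|R_\eta y-y\|+o(1)\le C\eta^\omega+o(1).$$
As η is arbitrary, we can realize S(σ)z to any accuracy in exactly the prescribed number of periods.

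We now join the levels, going backward from the horizon. Add ℓ to the exponents if necessary, and write $\ell=\alpha_k$. Choose an integer L such that $S_j(L)g_j$ is close to $g_{j+1}$ for all j < k.

- For the last pL+r steps, use optimal decisions of the unperturbed problem.
- Before these, for j = 1, …, k−1, realize $S_j(L)g_j$ in $\lfloor L\varepsilon^{-\alpha_j}\rfloor$ periods.
- In all the remaining periods, realize $S_k(\tau)g_k$.

Stochastic matrices are nonexpansive, so the errors add. The cost obtained is as close as we wish to $S_k(\tau)g_k$. By Theorem 1, this is the limit of the optimal cost. ∎

**Remark.** Every y ∈ D is constant on each recurrent class of each $\pi_s$. The aggregated states are therefore obtained by merging these classes whenever they overlap, and (i) determines y at the other states. In (6.2), the $G_s$ act as ordinary controls and the $\pi_s$ as instantaneous moves. So the reduced problem has impulse controls, although the original problem has none.

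## 7. - THE NUMBER OF TIME SCALES

By the rank bound of part 5, a fixed policy has $G_s\ne0$ for at most n−1 exponents. For the optimal cost, no polynomial bound in the number of states holds.

**Theorem 3.** *Let d ≥ 1 and $N=2^d$. There is a chain with 4d+7 states, two controls, and transition probabilities polynomial in ε of degree at most 2N, with the following property. Let $V_\varepsilon(t)$ be the maximal probability of reaching a given absorbing state from a given initial state within t steps. For $j=0,\dots,N-1$,*

$$V_\varepsilon(t)\to\frac{j+1/2}{N}\qquad\text{if }t\sim\varepsilon^{-\beta},\quad2N+2j<\beta<2N+2j+2.\tag{7.1}$$

*In particular, the chain has at least $2^d-1$ time scales.*

The construction uses the recursion of [2], which is applied in [20] to the central path of the linear program of a controlled chain. Here we duplicate its states, so that each layer also bisects an interval of winning probabilities. This makes the successive regimes visible in the leading term of the cost.

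*Proof.* The states are the initial state o, two absorbing states *win* and *lose*, and $a_i^\pm,b_i^\pm$ for $0\le i\le d$. We write $a_i^0$ for the fair lottery between $a_i^-$ and $a_i^+$, and similarly $b_i^0$. For ε ≤ 1/2 and $1\le i\le d$, the transitions are:

| State | Transition |
|---|---|
| o | choose $a_d^0$ or $b_d^0$ |
| $a_i^-$ | choose $a_{i-1}^-$ or $b_{i-1}^-$ |
| $a_i^+$ | choose $a_{i-1}^0$ or $b_{i-1}^0$ |
| $b_i^-$ | $a_{i-1}^0$ and $b_{i-1}^0$ with probability $\varepsilon^{2^{d-i}}$ each, otherwise o |
| $b_i^+$ | $a_{i-1}^+$ and $b_{i-1}^+$ with probability $\varepsilon^{2^{d-i}}$ each, otherwise o |
| $a_0^-$ | *lose* with probability $\varepsilon^N$, otherwise o |
| $a_0^+$ | *win* with probability $\varepsilon^N$, otherwise o |
| $b_0^\pm$ | o with probability $\varepsilon^{2N}$, otherwise stay |

Let ζ be the hitting time of *win*. We first compute the limit of $w(\lambda)=\max\mathbb E_o(1+\lambda)^{-\zeta}$ for $\lambda=\varepsilon^\beta$, with β as in (7.1).

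Give the value 1 to *win*, 0 to *lose*, and a trial value $\theta\in(j/N,(j+1)/N)$ to a return to o. Let f(x) be the resulting discounted value of x, minus θ. At the states of the layers,

$$(1+\lambda)f(x)=\max_u(m^uf)_x-\lambda\theta,\qquad\text{with }f(o)=0.\tag{7.2}$$

Write $j=\sum_{i=1}^dj_i2^{d-i}$ in binary. Let $(\theta_i^-,\theta_i^+)$ be the dyadic interval of length $2^{-i}$ containing θ. Put
$$e_i=\beta-(2N+2j+1)+\sum_{k>i}(2j_k-1)2^{d-k}.$$
Since $|\beta-(2N+2j+1)|<1$, the number $e_{i-1}$ is negative if $j_i=0$ and positive if $j_i=1$.

We claim that one of the pairs $a_i^\pm$, $b_i^\pm$ is an *exit pair* and the other a *delay pair*, in the sense that their values are respectively

$$f^\pm\sim C_i\varepsilon^{x_i}(\theta_i^\pm-\theta),\qquad f^\pm\sim-C_i'\varepsilon^{y_i},\tag{7.3}$$

with $C_i,C_i'>0$ and $y_i-x_i=e_i$.

For i = 0, the exit pair is $a_0^\pm$, with $x_0=N$. Also $f(b_0^\pm)=-\lambda\theta/(\lambda+\varepsilon^{2N})$, so $y_0=\beta-2N$. Then $y_0-x_0=\beta-3N=e_0$.

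In the induction below, each exponent increases by at most N−1 in total. Both stay below β, so the term λθ in (7.2) does not affect (7.3).

- *Case $j_i=0$.* In layer i−1, the negative values of the delay pair dominate in absolute value. The states $a_i^\pm$ therefore choose the exit pair, and form an exit pair for the left half of the interval. In the sums defining $b_i^\pm$ the delay pair dominates, so $b_i^\pm$ is a delay pair. We get $x_i=x_{i-1}$ and $y_i=y_{i-1}+2^{d-i}$.

- *Case $j_i=1$.* Now the exit pair dominates, and θ lies in the right half of the interval. The exit options offered to $a_i^\pm$ are both negative, so these states choose the delay pair. The states $b_i^\pm$ form an exit pair for the right half. We get $x_i=x_{i-1}+2^{d-i}$ and $y_i=y_{i-1}$.

In both cases $y_i-x_i=e_i$, which proves the claim.

Let Ψ(θ) be the value obtained at o by one more step of dynamic programming. The map Ψ is a contraction with fixed point w(λ), and
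$$(1+\lambda)(\Psi(\theta)-\theta)=\max\big(f(a_d^0),f(b_d^0)\big)-\lambda\theta.$$
By (7.3), for small ε this is positive if $\theta<(j+\frac12)/N$ and negative if $\theta>(j+\frac12)/N$. Hence $w(\varepsilon^\beta)\to(j+\frac12)/N$.

Splitting according to whether ζ ≤ t gives, for all λ, λ′ > 0,
$$w(\lambda)-(1+\lambda)^{-t}\le V_\varepsilon(t)\le(1+\lambda')^t\,w(\lambda').$$
Take $\lambda=\varepsilon^{\beta-\eta}$ and $\lambda'=\varepsilon^{\beta+\eta}$, with η > 0 so small that β ± η stay in the same interval. This proves (7.1).

Finally, $-V_\varepsilon(t)$ is the optimal cost at o for the terminal cost equal to −1 at *win* and 0 elsewhere. By Theorem 1, its limit along multiples of p is locally constant in β away from the time scales. So each of the numbers 2N+2j, for $1\le j\le N-1$, is a time scale. ∎
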